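# Short Direct Proofs for Discrimination Aware Leaf Relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamiran, Calders and Pechenizkiy asked which leaves of a decision tree should be relabeled to meet a discrimination bound with the least loss of accuracy. For trees whose leaves carry strict majority labels, their main result states that this problem is equivalent to KNAPSACK and is NP-complete. It also gives an approximation scheme, a dynamic program and a greedy guarantee. We prove all of this without importing any theorem about KNAPSACK. The equivalence remains their complementation argument. The greedy guarantee becomes one inequality, and one induction gives both other algorithms. For a dataset $D$ and $m$ leaves whose relabeling reduces discrimination, the exact algorithm needs $O(|D|m)$ arithmetic operations instead of $O(|D|^3m)$. We also give a short proof of their linear accuracy-discrimination trade-off. That theorem needs an additional hypothesis, which we determine exactly.

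## 1 Introduction

This paper concerns the mathematics of making an existing classifier less discriminatory. The following situation is typical:

*A lender has a decision tree that approves one group of applicants more often than another. The tests in the tree must stay, but the decision in any leaf may be reversed. Every reversal costs some accuracy and may change the gap between the groups. The lender wants the cheapest way to bring the gap under a prescribed bound.*

**Problem statement.** This is the problem RELAB of Kamiran, Calders and Pechenizkiy [12]. Their main result is its analysis in Theorem 2 and Corollary 1, where every leaf has a strict majority label. Their other theorem, Theorem 1, concerns randomized changes to the output of a classifier. We keep their numbering and treat all three statements.

**Proposed solution.** Each possible reversal has a *cost* in accuracy and a *gain* in removed discrimination. Two classical devices, applied directly to these numbers, do the work:

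- **Pricing.** Compare each cost with a fixed multiple of the corresponding gain, and add the inequalities.
- **Trimming.** List the candidate relabelings by decreasing gain, and keep one only if it is sufficiently cheaper than the last one kept.

**List of Contributions:**

1. *Relabeling.* A proof of the whole main result under its original assumptions, with a better bound for the exact algorithm. The only external result used is the NP-completeness of PARTITION.
2. *Trade-off.* A short proof of the linear trade-off under a hypothesis that we also prove necessary.

**Outline.** Section 2 explains why a direct proof is useful, and Section 3 credits earlier work. Section 4 sets up the notation and treats the trade-off. Section 5 proves the main result and does not depend on Section 4.2. Section 6 compares the proofs, and Section 7 concludes.

## 2 Motivation

The proof in [12] translates RELAB into KNAPSACK and then calls on three separate results: a dynamic program, an approximation scheme, and the solution of the fractional problem. A complete proof along this route includes all three.

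The translation also loses information. It replaces the relabeled leaves by their complement, which does not preserve approximation ratios. Suppose the total profit is $10^6$ and the best packing leaves out profit $1$. A packing that leaves out profit $100$ is within $0.01\%$ of optimal, yet its relabeling loses $100$ times the necessary accuracy. An approximation scheme for the lost accuracy therefore needs a further argument. Working with the relabeled leaves themselves avoids this difficulty.

## 3 Related Work

The closest work is [12]. We take from it the problems, the greedy algorithm, the complementation argument and the choice of PARTITION for hardness. The linear trade-off was revisited by Žliobaitė [18]. Hardt, Price and Srebro [10] express the post-processing of a binary predictor as a linear program in four variables, for other fairness criteria. Optimal randomized classifiers under parity constraints are characterized in much greater generality by Menon and Williamson [14], Agarwal and Deshpande [1], and Zeng, Dobriban and Cheng [17].

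Neither of our devices is new. Pricing is the argument of Neyman and Pearson [16] and of Everett [8], and it is applied to fair classification in [17]. The greedy estimate it gives is the covering form of Dantzig's bound [5]. Lists of undominated solutions are due to Nemhauser and Ullmann [15], refining dynamic programming [3]. Approximation schemes for KNAPSACK go back to Ibarra and Kim [11] and, for minimization, to Gens and Levner [9]. Our scan adapts the trimming step for subset sums in [4, Section 35.5]. Related multiplicative schemes appear in [2, 6]. The contribution here is the short complete route that these ideas give to the results of [12].

## 4 Problem Statement

### 4.1 Non-discriminatory Constraints

Tuples have a class in $\{+,-\}$ and a sensitive attribute $B\in\{0,1\}$, both of whose values have positive probability. For a dataset $D$, probabilities are relative frequencies. The accuracy and the signed discrimination of a classifier $C$ are

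$$acc(C)=P[C=\mathit{Class}],\qquad disc(C)=P[C=+\mid B=0]-P[C=+\mid B=1].$$

Partition the tuples into finitely many *cells*, such that $C$ has a constant prediction $s_l=\pm1$ on each cell $l$. Define the *cost* and the *gain* of $l$ by

$$
\begin{aligned}
c_l&=P[l,\ \mathit{Class}=s_l]-P[l,\ \mathit{Class}\ne s_l],\\
g_l&=s_l\,\bigl(P[l\mid B=0]-P[l\mid B=1]\bigr).
\end{aligned}
$$

Reversing the prediction on $l$ lowers the accuracy by $c_l$ and the discrimination by $g_l$. Let $C_x$ reverse the prediction on each cell $l$ with probability $x_l\in[0,1]$, using independent randomness. By linearity of expectation,

$$
\begin{aligned}
acc(C)-acc(C_x)&=c(x):=\sum_l c_lx_l,\\
disc(C)-disc(C_x)&=g(x):=\sum_l g_lx_l.
\end{aligned}
\tag{1}
$$

We identify a set of cells with its indicator vector, and write $e_l$ for the indicator of $\{l\}$.

### 4.2 Accuracy - Discrimination Trade-Off

In this subsection the cells are the four events $(b,s)=\{B=b,\ C=s\}$, and $\mathcal C_C$ is the set of all $C_x$. One classifier *dominates* another if its accuracy is no lower and its discrimination no higher, with at least one inequality strict. A classifier is *DA-optimal* if no member of $\mathcal C_C$ dominates it. This is the notion of [12], with classifiers of equal accuracy and discrimination identified.

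As in the computation in [12], rates are fractions of a whole group: $tp_b=P[C=+,\mathit{Class}=+\mid B=b]$, and likewise for $fp_b,tn_b,fn_b$.

Suppose $disc(C)>0$. The definitions give

$$g_{0+}=P[C=+\mid B=0]\ge disc(C),\qquad g_{1-}=P[C=-\mid B=1]\ge disc(C),$$

while $g_{0-},g_{1+}\le0$. The slope in [12] is

$$\alpha=\min\left(P[B=0]\frac{tp_0-fp_0}{tp_0+fp_0},\ P[B=1]\frac{tn_1-fn_1}{tn_1+fn_1}\right)=\min\left(\frac{c_{0+}}{g_{0+}},\frac{c_{1-}}{g_{1-}}\right).$$

Let $k$ be one of these two cells that attains the minimum. Let $z$ be the indicator of the cells with negative cost. Our hypothesis is:

**(H)** $\alpha>0$, and every cell with $c_l<0$ satisfies $c_l=\alpha g_l$.

If $C$ predicts the strict majority class in every nonempty cell, then (H) holds and $z=0$.

**Theorem 1** *Assume $disc(C)>0$ and (H). A classifier $C'\in\mathcal C_C$ with $disc(C')\ge0$ is DA-optimal if and only if*

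$$acc(C)-acc(C')=\alpha\,\bigl(disc(C)-disc(C')\bigr).\tag{2}$$

*Proof.* Write $C'=C_x$, so that (2) reads $c(x)=\alpha g(x)$. Every cell has $c_l\ge\alpha g_l$: by the definition of $\alpha$ if $g_l>0$, and by (H) otherwise. Hence $c(y)\ge\alpha g(y)$ for all $y$. Since $\alpha>0$, no classifier attaining equality can be dominated.

Conversely, let $C_x$ be DA-optimal. As $z$ minimizes the cost and $C_z$ does not dominate $C_x$,

$$g(z)\le g(x)\le disc(C)\le g(e_k).$$

So some convex combination $y$ of $z$ and $e_k$ has $g(y)=g(x)$. Both $z$ and $e_k$ satisfy $c=\alpha g$, and therefore $y$ does too. Optimality gives $c(x)\le c(y)=\alpha g(x)$, which forces equality. □

Theorem 1 is stated without (H) in [12]. In that form it fails, for instance, for a classifier that is always wrong. In fact, we have covered every case in which it is true.

**Proposition 1** *If $disc(C)>0$ and the conclusion of Theorem 1 holds, then (H) holds.*

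*Proof.* The classifier $C$ satisfies (2), so it is DA-optimal. Thus $\alpha>0$, since otherwise reversing $k$ would dominate $C$. In particular, all cells with $c_l\le0$ have $g_l\le0$.

Let $c_l<0$. The vector $g_ke_l-g_le_k$ has entries in $[0,1]$, gain $0$ and cost $g_k(c_l-\alpha g_l)$. Optimality of $C$ gives $c_l-\alpha g_l\ge0$.

Every cost minimizer differs from $z$ only by reversals in cells of cost zero, and these cannot increase the gain. So $C_z$ is DA-optimal, and $disc(C_z)\ge disc(C)>0$. By (2), the nonnegative numbers $c_l-\alpha g_l$ with $c_l<0$ sum to zero. Each is therefore zero. □

## 5 Solutions

### 5.1 Relabeling

Now the cells are the leaves of a tree $T$ on a dataset $D$. In the notation of [12], $c_l=-\Delta acc_l$ and $g_l=-\Delta disc_l$. As there, the leaves carry strict majority labels, so $c_l>0$.

**Problem 1 (RELAB)** *The input consists of the rational numbers $disc(T)$, $\epsilon\in[0,1]$, and $c_l,g_l$ for all leaves. Put $r=disc(T)-\epsilon$, and call a set $L$ of leaves feasible if $g(L)\ge r$. Find a feasible set of least cost $c(L)$.*

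By (1), feasibility means that $rem\_disc(L):=disc(T)-g(L)$ is at most $\epsilon$. A feasible set exists, since giving all leaves the same label yields discrimination zero. Write $\mathrm{OPT}$ for the least cost, and put

$$\mathcal I=\{l: g_l>0\},\qquad m=|\mathcal I|.$$

Deleting a leaf outside $\mathcal I$ from a set lowers its cost without lowering its gain. Hence **every optimal set lies in $\mathcal I$**.

**Problem 2 (KNAPSACK)** *Items have positive integer weights $w$ and profits $p$, and $K$ is an integer. Maximize the total profit $p(I)$ over item sets $I$ with total weight $w(I)\le K$.*

**Theorem 2** *Take $\mathcal I$ as the set of items, with*

$$w(l)=\mu g_l,\qquad p(l)=\mu c_l,\qquad K=\mu\bigl(g(\mathcal I)-disc(T)+\epsilon\bigr),$$

*where $\mu>0$ is any factor making these numbers integers. The optimal solutions of RELAB are exactly the sets $\mathcal I\setminus I$ with $I$ optimal for KNAPSACK.*

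(The summand printed as $disc_l$ in the capacity in [12] must be read as $-\Delta disc_l$.)

*Proof.* Only sets $L=\mathcal I\setminus I$ can be optimal. For these, $\mu(g(L)-r)=K-w(I)$ and $\mu c(L)=p(\mathcal I)-p(I)$. The first identity matches the constraints, and the second matches the objectives. □

### 5.2 Algorithms

The greedy algorithm of [12] starts with the empty set. It adds leaves of $\mathcal I$ in nondecreasing order of $c_l/g_l$ until the set is feasible. We need just one other algorithm.

**Algorithm 1:** *Trim*, with parameter $\rho\ge1$

1. Start with the list $F=(\emptyset)$.
2. For each $l\in\mathcal I$:
   - *Merge* $F$ with $(S\cup\{l\}:S\in F)$ by decreasing gain, placing cheaper sets first in case of ties.
   - *Scan* the merged list. Keep its first set. Keep each later set $S$ exactly when $\rho\,c(S)<c(S')$, where $S'$ is the last set kept. The kept sets form the new $F$.
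3. Return the cheapest feasible set in $F$.

A set is stored as its cost, its gain, its last leaf and a pointer to the set it extends. Each round therefore takes $O(|F|)$ operations.

We retain the name of the next statement from [12], although our proof does not use the translation to KNAPSACK.

**Corollary 1**

1. *Deciding whether $\mathrm{OPT}$ is at most a given number is NP-complete.*
2. *RELAB has a fully polynomial approximation scheme: for rational $0<\delta\le1$, a feasible set of cost at most $(1+\delta)\mathrm{OPT}$ can be found in time polynomial in the input length and $1/\delta$.*
3. *After reading the input, an optimal set can be found with $O(|D|m)$ arithmetic operations.*
4. *Let $G$ be the greedy set. If $G$ is empty, it is optimal. Otherwise, with $k$ the last leaf added,*

$$c(G)-\mathrm{OPT}\ \le\ \bigl(\epsilon-rem\_disc(G)\bigr)\frac{\Delta acc_k}{\Delta disc_k}.$$

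(The bound in point 4 is the absolute value of the nonpositive expression printed in [12].)

*Proof.* **Point 1.** A feasible set within the cost bound is a certificate, so the problem is in NP. For hardness we use the NP-complete problem PARTITION [7, 13]: given positive integers $a_1,\dots,a_n$ with sum $N$, does some subfamily have sum $N/2$?

For $1\le j\le n$, let leaf $j$ hold $a_j$ positive tuples with $B=0$. Let leaf $0$ hold $a_0=N$ negative tuples with $B=1$. Then $disc(T)=1$, and every leaf has $g_j=a_j/N$ and $c_j=a_j/(2N)$.

Take $\epsilon=1/2$. A set $L$ is feasible with cost at most $1/4$ exactly when $\sum_{j\in L}a_j=N/2$, and such a set cannot contain leaf $0$. The reduction outputs these fractions rather than the tuples, so it takes polynomial time.

**Points 2 and 3.** If $m=0$, the empty set is optimal, so let $m\ge1$. We claim that after $j$ rounds of *Trim*, every subset $L$ of the first $j$ leaves of $\mathcal I$ has a representative $S\in F$ with

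$$g(S)\ge g(L),\qquad c(S)\le\rho^{\,j}c(L).\tag{3}$$

This holds for $j=0$. If round $j$ treats $l$, take the previous representative of $L\setminus\{l\}$, and add $l$ to it if $l\in L$. The result is in the merged list, has gain at least $g(L)$, and costs at most $\rho^{j-1}c(L)$. If the scan drops it, the last set kept has at least its gain and at most $\rho$ times its cost. This proves (3).

Applying (3) to an optimal set shows that *Trim* returns a feasible set of cost at most $\rho^m\,\mathrm{OPT}$. It remains to choose $\rho$.

For point 3, take $\rho=1$. The output is optimal. The costs in $F$ are distinct multiples of $1/|D|$ in $[0,1]$, so $|F|\le|D|+1$ in each of the $m$ rounds.

For point 2, take $\rho=1+\delta/(2m)$, so that $\rho^m\le e^{\delta/2}\le1+\delta$. Successive costs in $F$ fall by a factor greater than $\rho$, and at most one is zero. With $R=c(\mathcal I)/\min_{l\in\mathcal I}c_l$, this gives

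$$|F|\le2+\log_\rho R\le 2+\frac{4m}{\delta}\ln R.$$

Both $\ln R$ and the bit lengths of the stored numbers, which are sums of input numbers, are polynomial in the input length.

**Point 4.** The empty case is clear, as costs are positive. Otherwise put $\lambda=c_k/g_k>0$. By the greedy order, $c_l-\lambda g_l$ is nonpositive on $G$ and nonnegative on $\mathcal I\setminus G$. Outside $\mathcal I$ it is positive. Thus $G$ minimizes $c-\lambda g$ over all sets, and every feasible $L$ satisfies

$$c(G)-c(L)\le\lambda\bigl(g(G)-g(L)\bigr)\le\lambda\bigl(g(G)-r\bigr)=\lambda\bigl(\epsilon-rem\_disc(G)\bigr).\qquad\square$$

**Example 1** *Take the data of Example 3 in [12], in percentage points. The leaves $l_1,\dots,l_4$ of $\mathcal I$ have (gain, cost) pairs $(10,15)$, $(10,15)$, $(10,5)$, $(20,10)$, and $r=15$. With $\rho=1$, Trim ends with the pairs*

$$(50,45),\ (40,30),\ (30,15),\ (20,10),\ (10,5),\ (0,0),$$

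*so $\mathrm{OPT}=10$. If the greedy algorithm takes $l_3$ and then $l_4$, it pays $15$. Its excess of $5$ is within the bound $\frac12(30-15)=7.5$.*

## 6 Comparison of the Proofs

| Statement | Proof in [12] | Proof here |
|---|---|---|
| Linear trade-off | Expands the rates in four parameters and leaves the optimization to the reader | Sums $c_l\ge\alpha g_l$ and exhibits a segment of equality |
| Equivalence | Complementation | The same, as two identities |
| NP-completeness | PARTITION, two auxiliary leaves, $\epsilon=0$ | PARTITION, one auxiliary leaf, $\epsilon=1/2$ |
| Approximation scheme | Cites a KNAPSACK scheme without treating the change of objective | Invariant (3) |
| Exact algorithm | Cites a dynamic program over weights | Invariant (3) again |
| Greedy guarantee | Cites the solution of fractional KNAPSACK | $G$ minimizes $c-\lambda g$ |

We claim no new idea for the bare equivalence, which is only a change of variables. The saving lies in the rest of the result. It needs no fractional relaxation, exchange argument, rounded instance or preliminary estimate of the optimum.

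## 7 Conclusions

For trees with strict majority labels, the three algorithmic guarantees of [12] follow from one inequality and one induction. The exact algorithm also improves the original bound by a factor $|D|^2$. Since *Trim* consults $\epsilon$ only in its last step, a single run serves all discrimination bounds. Pricing also proves the linear trade-off, which holds precisely under (H).

All of this concerns the one-sided constraint $disc\le\epsilon$ used in [12]. Under the constraint $|disc|\le\epsilon$, a larger gain is not always preferable, so the trimming rule would have to change.
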